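# The Statistical Price of a Second Reference State in Lyapunov-Stable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu & Chen (2026) showed that finitely many simulator calls suffice to learn a countable MDP when stable policies drift toward a single reference state. The usual Foster–Lyapunov condition only gives drift toward a set. We determine how far their theory extends to finite reference sets, keeping their known potential and known stabilizing policy.

With two reference states, the theory can fail outright. We give a family in which every policy is stable and the optimal average reward is one, yet every stationary policy learned from finite data earns zero on almost every instance. A known bound $H$ on the comparator's bias span over the reference set restores learnability, but the linear dependence on $H$ familiar from finite MDPs can be lost. Suppose the sublevel sets of the potential grow at most as $R^\nu$, and the other parameters are fixed in an explicit nondegenerate range. The minimax cost of learning a stable $\varepsilon$-optimal stationary policy is then
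$$\widetilde\Theta\big(H^{\max\{1,\nu\}}\,\varepsilon^{-\max\{2,\nu\}}\big).$$
The lower bound holds even if all policies mix in $O(H)$ steps, and our bounds also match in the remaining parameters up to logarithms. For discounted reward from a reference state, the optimal horizon exponent is $\max\{3,\nu+2,2\nu\}$.

## 1 Introduction

A controller for a long-running system is usually asked to keep the system within an operating region. A voltage regulator maintains a band of acceptable voltages, and a scheduler keeps backlogs moderate. Inside that region, other variables may change slowly, such as the temperature of an inverter or the health of a server. Stochastic stability theory accordingly requires negative drift only outside a set (Meyn & Tweedie, 2009).

Lu & Chen (2026) recently found the minimax sample complexity of stability-constrained reinforcement learning (RL) when this set is one state. Their analysis rests on two facts. Stable policies rarely occupy states of large potential, and every return to the reference state erases the past. Their voltage-control experiment needs a reference set, for which they prove a drift guarantee but no reward guarantee. In that setting only the first fact remains true. A short excursion can decide *which* reference state the system returns to, and this can affect reward long afterward. We therefore ask:

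*Does drift toward a finite set still make an infinite MDP learnable, and what does memory inside that set cost?*

We show that drift alone is insufficient. Once the memory is bounded by $H$, a state matters according to how many excursions can reach its potential level in $H$ steps.

Our main results are the following.

- **Failure with two reference states.** In a birth–death example where all policies are stable, finite data cannot produce a stationary policy with positive average reward on almost any instance (Theorem 3.1).
- **Bounds for every potential.** For any potential with finite sublevel sets, an explicit sum over states bounds the cost of performance learning from above. With at least two reference states and the parameter ranges of Theorem 5.2, the same sum bounds it from below. The two bounds differ by logarithmic rescalings and the states of potential below two.
- **A second phase transition.** Under polynomial growth, we obtain the minimax rate in all parameters, up to logarithms, in the regime of Theorem 5.3. The known transition in accuracy at $\nu=2$ is joined by a transition in memory at $\nu=1$, beyond which the cost is superlinear in the mixing time.

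### 1.1 Related Work

**Stable learning in countable MDPs.** The closest work is Lu & Chen (2026). We use their learning model, their separation of drift and model samples, and their device of hiding many decisions behind a rare jump. Their rate is the case $H\asymp1/\zeta$ of ours, where $\zeta$ is the drift margin. Using a stabilizing policy outside a learned region goes back to Liu et al. (2022). Shah et al. (2020) argue that offline training alone cannot ensure stability on an unbounded space. In our counterexample, stability is automatic and reward is lost. Wu et al. (2026) use Lyapunov functions to analyze finite weakly coupled MDPs.

**Horizon dependence in finite MDPs.** The optimal average-reward complexity is linear in the mixing time (Jin & Sidford, 2021; Wang et al., 2024) and in the bias span (Zurek & Chen, 2024). The discounted complexity is cubic in the horizon (Azar et al., 2013; Li et al., 2020). Zurek & Chen (2026) settle the span-based and discounted rates up to constants for nonadaptive sampling. These results treat the number of states as given, whereas here the set of relevant states grows with the horizon. Our hard instances contain a slowly switching pair of states, as in Jaksch et al. (2010).

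**Techniques.** Our algorithm draws on variance penalization (Maurer & Pontil, 2009), Bellman subsolutions (Sidford et al., 2018), clipping (Fruit et al., 2018), leave-one-out analysis (Agarwal et al., 2020), and iteration on a finite lattice (Brim et al., 2011). For finite MDPs, Zurek & Chen (2025) compete with every policy of small span, and Zurek et al. (2025) allow nonuniform data. Our main new tool is a convex function of the bias and the potential whose curvature pays for a state-dependent variance penalty. It is a weighted, pointwise counterpart of the total-variance argument of Azar et al. (2013), in the style of Burkholder (1984).

## 2 Problem Formulation

We first describe the model, and then define the memory parameter and the learning objective.

### 2.1 Countable MDPs with a Reference Set

The state space $\mathcal S$ is countable and the action space $\mathcal A$ is finite. A query at $(s,a)$ returns a fresh pair $(U,S')$, where the reward $U\in[0,1]$ has mean $r(s,a)$ and $S'\sim P(\cdot\mid s,a)$. Policies are stationary and may randomize. The gain of $\pi$ from $s$ is
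$$\rho^\pi(s)=\liminf_{T\to\infty}\frac1T\,\mathbb E_s^\pi\sum_{t<T}r(S_t,A_t).$$

The learner knows a potential $W:\mathcal S\to[1,\infty)$ with finite cores $\mathcal K_R=\{W\le R\}$. It also knows a nonempty reference set $\mathcal C$ on which $W=1$. We call $(\mathcal S,W,\mathcal C)$ the *geometry*.

**Definition 2.1 (Stability toward a set).** A policy $\pi$ is $\zeta$-stable if $P_\pi W\le(1-\zeta)W$ outside $\mathcal C$.

**Assumption 2.1 (Movement and fallback).** *The learner knows constants $\alpha,\beta\ge1$ and a $\zeta$-stable policy $\pi_{\rm stab}$. Under every action, $W(S')\le\alpha W(s)$ almost surely if $s\notin\mathcal C$, and $\mathbb E\,W(S')\le\beta$ if $s\in\mathcal C$.*

The assumption forces $W\ge1/(1-\zeta)$ outside $\mathcal C$, so we consider only such geometries. Write $\bar\alpha=\alpha-1+\zeta$.

### 2.2 Reference Span and the Learning Objective

**Definition 2.2 (Reference span).** A $\zeta$-stable policy $\pi$ has reference span at most $H$ if some constant $\rho$ and function $h$ satisfy
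$$\rho+h=r_\pi+P_\pi h,\qquad \sup_s\frac{|h(s)|}{W(s)}<\infty,\qquad \max_{\mathcal C}h-\min_{\mathcal C}h\le H.$$

Such a policy has gain $\rho$ from every state. Let $\rho^\star_{\zeta,H}$ be the supremum of these gains, or zero if there is no such policy. We take $H\ge1/\zeta$ throughout.

In two cases, $\rho^\star_{\zeta,H}$ is the optimum over all $\zeta$-stable policies.

- If $|\mathcal C|=1$, every stable policy has reference span zero. Take $h$ to be the expected centered reward before hitting $\mathcal C$. Making all actions at the reference state identical gives the model of Lu & Chen (2026).
- Call an MDP *$H$-mixing* if some distribution $\varphi$ satisfies $P(\cdot\mid s,a)\ge\varphi/H$ for all $(s,a)$. Every policy then mixes at rate $(1-1/H)^t$, and $h=\sum_t(P_\pi^tr_\pi-\rho)$ has span at most $H$ on all of $\mathcal S$.

**Definition 2.3 (Successful output).** Given $\varepsilon,\kappa\in(0,1)$, a policy $\widehat\pi$ is successful if it is $(1-\kappa)\zeta$-stable and $\rho^{\widehat\pi}(s)\ge\rho^\star_{\zeta,H}-\varepsilon$ for every $s$.

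For a given geometry, let $N^\star$ be the smallest worst-case expected number of queries that yields a successful output with probability at least $2/3$. Algorithms know $H$ and may be randomized and adaptive.

## 3 From Occupancy to Excursions

This section shows why concentration of occupancy does not imply learnability, and introduces the quantity that takes its place.

### 3.1 Occupancy Concentration Is Not Sufficient

Every $\eta$-stable policy satisfies $P_\pi W\le(1-\eta)W+\beta$ on all of $\mathcal S$. Iteration and Markov's inequality give
$$\limsup_{t\to\infty}\mathbb P_s^\pi\big(W(S_t)>R\big)\le\frac{\beta}{\eta R}.\tag{1}$$
This is the same occupancy bound as for one reference state.

Now consider a queue of length $j\ge0$ and a machine with health $\sigma\in\{0,1\}$. The reward is $\sigma$. Regardless of the action, $j$ moves to $j+1$ with probability $1/6$ and to $\max\{j-1,0\}$ otherwise. There are two actions and hidden bits $\vartheta_1,\vartheta_2,\dots$. At length $j\ge1$, an action other than $\vartheta_j$ sets $\sigma$ to zero. Nothing else changes $\sigma$. Take $W(j,\sigma)=2^j$ and $\mathcal C=\{(0,0),(0,1)\}$.

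**Theorem 3.1 (Failure with two reference states).** *In this family, every policy is $1/4$-stable, Assumption 2.1 holds with $\alpha=\beta=2$, and $|\mathcal K_R|\le2+2\log_2R$. The optimal gain from $(0,1)$ is one. Fix any algorithm that halts almost surely on every member of the family. For almost every sequence of fair bits $\vartheta$, its output has gain zero from $(0,1)$ almost surely.*

### 3.2 Excursion Counts

Define
$$x_H(s)=H\min\Big\{\zeta,\frac{\beta}{W(s)}\Big\},\qquad 
\Psi(H,\varepsilon)=\frac{|\mathcal A|}{\zeta\varepsilon^2}\sum_{s:\,x_H(s)\ge\varepsilon}\min\{x_H(s),x_H(s)^2\}.\tag{2}$$
The sum runs over $\mathcal K_{\beta H/\varepsilon}$.

The intuition is as follows. In $H$ steps, about $x=x_H(s)$ excursions of length $1/\zeta$ can reach the level of $s$. Suppose each ends at a poor reference state with probability $p$. Changing $p$ by $\varepsilon/x$ can change the gain by about $\varepsilon$, provided $p\lesssim\min\{1,1/x\}$. Detecting this change takes about $px^2/\varepsilon^2$ observed endings, and each ending costs $1/\zeta$ queries. The product is the summand in (2).

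## 4 Certificate-Based Algorithm Design

LyCore, the algorithm of Lu & Chen (2026), treats an exit from the core as a return to the reference state. With several reference states, the destination of that return is unknown and matters. Our algorithm instead assigns the lowest possible value to an exit, and searches for a bounded function that certifies a given gain.

Its parameters are
$$\xi=\frac{\varepsilon}{50},\qquad L=\log\frac{e\beta H}{\xi},\qquad D=6HL,\qquad R=\frac{\beta HL^2}{\xi},$$
$$w(s)=\xi+\frac{W(s)}R,\qquad \theta(s)=\frac{w(s)}{3000D},\qquad b(s)=\xi+\frac{\zeta DW(s)}R.$$
It samples on $K=\{w<1\}$ and requires a certificate on $K^-=\{w\le1/2\}$. Values lie on the grid $\mathbb G=\xi\mathbb Z\cap[0,9D]$. For failure probability $\delta$, set $\Lambda=\log(6|K||\mathcal A||\mathbb G|^2/\delta)$.

**Algorithm 1 (Core certification).**

1. Estimate drift on $K\setminus\mathcal C$ and form the permitted mixtures $\mathcal M(s)$.
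2. Draw independent model samples on $K$ and form the operator $T$.
3. For each $\lambda\in\mathbb G\cap[0,1]$, compute $v_\lambda$. Accept $\lambda$ if $v_\lambda>0$ on $K^-$.
4. If no $\lambda$ is accepted, return $\pi_{\rm stab}$.
5. Otherwise take the largest accepted $\lambda$. At $s\in K$, use a mixture attaining $Tv_\lambda(s)$. Outside $K$, use $\pi_{\rm stab}$.

### 4.1 Drift Learning

Both sampling stages use one estimator. Given $\theta,b>0$, draw $2n$ copies of a variable $Y$, where $n=\lceil4\Lambda/(\theta b)\rceil$, and set
$$\mathrm{LB}_{\theta,b}(Y)=\frac1n\sum_{i=1}^n\Big[\frac{Y_{2i-1}+Y_{2i}}2-\frac\theta2(Y_{2i-1}-Y_{2i})^2\Big]-\frac b2.\tag{3}$$

For $s\in K\setminus\mathcal C$ and $a\in\mathcal A$, let
$$\overline m(s,a)=-\mathrm{LB}_{\theta',b'}\big(-W(S')/W(s)\big),\qquad\theta'=\frac{\kappa\zeta}{8\bar\alpha},\quad b'=\frac{\kappa\zeta}4.$$
The set $\mathcal M(s)$ consists of $\pi_{\rm stab}(\cdot\mid s)$ and all mixtures $p$ with $\sum_ap_a\overline m(s,a)\le1-(1-\kappa/2)\zeta$. On $\mathcal C$, every mixture is permitted.

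### 4.2 State-Dependent Model Sampling

Let $\mathcal V$ be the set of functions $v:\mathcal S\to[0,9D]$ that vanish outside $K$. Draw one batch at each $(s,a)\in K\times\mathcal A$, and use it for all $v\in\mathcal V$ to define
$$Q_{s,a}(v)=\mathrm{LB}_{\theta(s),b(s)}\big(U+v(S')\big),\qquad Tv(s)=\max_{p\in\mathcal M(s)}\sum_ap_aQ_{s,a}(v).$$
Up to logarithms, the batch size is constant until $W\approx\beta/\zeta$. It then decays as $1/W$ until $W\approx\beta H$, and as $1/W^2$ afterward. The middle range disappears when $H\approx1/\zeta$.

### 4.3 Planning on a Finite Lattice

Let $\lfloor t\rfloor_{\mathbb G}$ be the largest grid point not exceeding $\max\{t,0\}$. For $v\in\mathbb G^K$, extended by zero outside $K$, put
$$F_\lambda v(s)=\lfloor Tv(s)-\lambda\rfloor_{\mathbb G}.$$
This map is monotone by Lemma C.1. Its iterates from the largest element of $\mathbb G^K$ therefore decrease to a fixed point $v_\lambda$ within $|K||\mathbb G|$ sweeps. Induction over the iterates gives
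$$v\in\mathbb G^K,\ \ v\le F_\lambda v\quad\Longrightarrow\quad v\le v_\lambda.\tag{4}$$

## 5 Theoretical Guarantees

We state bounds for an arbitrary geometry and then specialize to polynomial growth. Below, $c$ and $C$ are positive universal constants. The symbol $\widetilde\Theta_\nu$ hides logarithmic factors and constants depending on $\nu$.

### 5.1 Performance Upper Bound

**Theorem 5.1 (Upper bound for every geometry).** *Suppose Assumption 2.1 holds, $\zeta,\kappa,\varepsilon,\delta\in(0,1)$, and $H\ge1/\zeta$. Put $\widetilde H=50HL^2$. Algorithm 1 is successful with probability at least $1-\delta$, and its number of queries is at most*
$$C\Lambda\Big[\Psi(\widetilde H,\varepsilon)+|\mathcal A|\,\big|\mathcal K_{\beta\widetilde H/\varepsilon}\big|\,\frac{\bar\alpha}{\kappa^2\zeta^2}\Big].$$

Only the comparator needs a small span. Other stable policies may mix arbitrarily slowly or have several recurrent classes.

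### 5.2 Matching Lower Bound

**Theorem 5.2 (Lower bound for every geometry).** *Fix any geometry with $|\mathcal C|\ge2$. Suppose $|\mathcal A|\ge2$, $\alpha\ge1$, $\beta\ge2$, $\zeta\le1/8$, $H\ge1/\zeta$, and $\varepsilon\le1/256$. Then*
$$N^\star\ge\frac{c|\mathcal A|}{\zeta\varepsilon^2}\sum_{s:\ W(s)\ge2,\ x_H(s)\ge256\varepsilon}\min\{x_H(s),x_H(s)^2\}.$$
*This holds already for $H$-mixing MDPs with known rewards in which every policy is $\zeta$-stable.*

Each omitted state with $W<2$ contributes only the usual tabular cost $|\mathcal A|H/\varepsilon^2$ to $\Psi$.

**Theorem 5.3 (Minimax rate).** *Suppose $\nu>0$, $c_W\ge10$, $|\mathcal A|\ge3$, $\alpha\ge1$, $\beta\ge2$, $\kappa\in(0,1)$, $\zeta\le1/8$, $H\ge2/\zeta$, and $\varepsilon\le1/256$. Over geometries with $|\mathcal K_t|\le c_Wt^\nu$ for all $t\ge1$,*
$$\sup N^\star=\widetilde\Theta_\nu\left[|\mathcal A|\,c_W(\beta H)^\nu\left(\frac{(\zeta H)^{(1-\nu)_+}}{\zeta\,\varepsilon^{\max\{2,\nu\}}}+\frac{\alpha-1+\zeta}{\kappa^2\zeta^2\varepsilon^\nu}\right)\right].\tag{5}$$
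*The lower bound loses no logarithmic factor and uses $H$-mixing MDPs with two reference states.*

**Three regimes.** The two terms in (5) are the costs of performance learning and stability learning. Taking $H\asymp1/\zeta$ recovers the rate of Lu & Chen (2026). For larger $H$, three different parts of the state space can dominate the first term.

| Core growth | Dominant potential level | Dependence on $H,\varepsilon$ |
|---|---|---|
| $\nu\le1$ | $\beta/\zeta$ | $H/\varepsilon^2$ |
| $1\le\nu\le2$ | $\beta H$ | $H^\nu/\varepsilon^2$ |
| $\nu\ge2$ | $\beta H/\varepsilon$ | $(H/\varepsilon)^\nu$ |

For comparison, inserting the size of $\mathcal K_{\beta H/\varepsilon}$ into the finite-state rate would give $H^{\nu+1}/\varepsilon^{\nu+2}$.

**The value of a larger margin.** Hold fixed both $H$ and $\beta/\zeta$, so that the occupancy bound (1) does not change. For $\nu>1$, the performance term is then proportional to $\zeta^{\nu-1}$, and so *increases* with the margin. The same occupancy is divided among more excursions, and each can cause a lasting loss.

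### 5.3 Consequences

For a fixed geometry, each phase transition corresponds to the convergence of a series.

**Corollary 5.1 (When the finite-state rates survive).** *Fix a geometry and parameters as in Theorem 5.2.*

1. *As $H\to\infty$, we have $N^\star=\widetilde O(H)$ if $\sum_sW(s)^{-1}<\infty$, and $N^\star/H\to\infty$ otherwise.*
2. *As $\varepsilon\to0$, we have $N^\star=\widetilde O(\varepsilon^{-2})$ if $\sum_sW(s)^{-2}<\infty$, and $\varepsilon^2N^\star\to\infty$ otherwise.*

Discounting bounds memory by itself, so the next result needs no span or mixing assumption.

**Corollary 5.2 (Discounted reward).** *Let the discount factor be $\gamma=1-1/H$ and fix an initial state $s_0\in\mathcal C$. Require a $(1-\kappa)\zeta$-stable policy whose discounted value at $s_0$ is at least the $\zeta$-stable optimum minus $H\varepsilon$. Under Assumption 2.1 and the conditions of Theorem 5.3, the minimax complexity is (5). At fixed value accuracy, the exponent of $H$ is therefore $\max\{3,\nu+2,2\nu\}$.*

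Our main hard families use rare long jumps out of $\mathcal C$, which Assumption 2.1 permits. Superlinear dependence also occurs without them.

**Proposition 5.1 (Bounded movement everywhere).** *Fix $\nu\ge1$, $c_W\ge10$, $|\mathcal A|\ge2$, $\beta\ge\alpha\ge2$, $\zeta\le1/8$, and $\varepsilon\le1/256$. Let $\chi=1+\log_\alpha\frac1{1-\zeta}$. Consider $H$-mixing MDPs with $|\mathcal K_t|\le c_Wt^\nu$ and $W(S')\le\alpha W(s)$ at every state. Their worst-case complexity is $\Omega(H^{\nu/\chi})$ as $H\to\infty$.*

For every $\nu>1$, this exponent exceeds one when $\zeta$ is small enough.

## 6 Conclusion

Drift toward one state limits both occupancy and memory. Drift toward two states limits occupancy alone, which does not suffice for learning. When memory is bounded by $H$ and cores grow polynomially, the worst-case dependence on memory is $H^{\max\{1,\nu\}}$, up to logarithms. Our algorithm takes $H$ as an input and needs a generative model. We have not determined the exact logarithmic factors.

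## References

A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, and J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods in System Design*, 38, 2011.

D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12, 1984.

R. Fruit, M. Pirotta, A. Lazaric, and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*, 2018.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

Y. Jin and A. Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. *ICML*, 2021.

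G. Li, Y. Wei, Y. Chi, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.

B. Liu, Q. Xie, and E. Modiano. RL-QN: A reinforcement learning framework for optimal control of queueing systems. *ACM TOMPECS*, 7, 2022.

C. Lu and Z. Chen. The statistical value of Lyapunov stability in reinforcement learning. arXiv:2612.20418, 2026.

A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, second edition, 2009.

D. Shah, Q. Xie, and Z. Xu. Stable reinforcement learning with unbounded state space. arXiv:2006.04353, 2020.

A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.

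S. Wang, J. Blanchet, and P. Glynn. Optimal sample complexity for average reward Markov decision processes. *ICLR*, 2024.

T. Wu, M. Zurek, W. Wang, and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.

M. Zurek and Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*, 2024.

M. Zurek and Y. Chen. Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. arXiv:2502.11238, 2025.

M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

M. Zurek, G. Zamir, and Y. Chen. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904, 2025.

## A Appendix Roadmap

Appendix B derives the upper bound from three lemmas, which are proved in Appendix C. Appendix D proves the impossibility result and both lower bounds. Appendix E proves the statements of Section 5.3.

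## B Proof of Theorem 5.1

Fix a $\zeta$-stable comparator $\pi$ with reference span at most $H$ and gain $\rho\ge\rho^\star_{\zeta,H}-\xi$. Let $g\in\mathcal V$ be the deterministic function that Lemma C.3 assigns to it. If there is no comparator, the reward requirement is vacuous, and we omit $g$ and Step 4.

**Step 1: Define the good event.**

For $s\in K$ and $u\in\mathbb G$, replace coordinate $s$ of the map $F_\lambda$ by the constant $u$. Let $v_\lambda^{s,u}$ be the greatest fixed point of the resulting monotone map. It is independent of the model samples at $s$.

We claim that $v_\lambda^{s,u}=v_\lambda$ when $u=v_\lambda(s)$. Since $v_\lambda$ is a fixed point of the modified map, $v':=v_\lambda^{s,u}\ge v_\lambda$. Monotonicity gives $F_\lambda v'(s)\ge F_\lambda v_\lambda(s)=u=v'(s)$. At all other coordinates, $F_\lambda v'=v'$. Hence (4) gives $v'\le v_\lambda$, proving the claim.

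Apply Lemma C.1 to every drift batch. Apply it also to every model batch at $(s,a)$, conditionally on the data from other states and the drift data, with each function $v_\lambda^{s,u}$ and with $g$. The range condition holds for model batches because $\theta(s)(9D+1)\le1/2$ on $K$. It holds for drift batches because $\alpha\zeta\le\bar\alpha$ gives $\theta'\alpha\le1/8$.

There are at most $3|K||\mathcal A||\mathbb G|^2$ applications, so all succeed with probability at least $1-\delta$. We work on this event. In particular, for all $s\in K$, $a$ and $\lambda$,
$$Q_{s,a}(v_\lambda)\le r(s,a)+P_{s,a}v_\lambda,\tag{6}$$
$$Q_{s,a}(g)\ge r(s,a)+P_{s,a}g-2\theta(s)\operatorname{Var}_{s,a}\big(U+g(S')\big)-b(s).\tag{7}$$

**Step 2: Prove stability and retain the comparator.**

Fix $s\in K\setminus\mathcal C$ and put $m_a=P_{s,a}W/W(s)$. A variable in $[0,\alpha]$ with mean $m_a$ has variance at most $m_a(\alpha-m_a)$. Thus
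$$m_a\le\overline m(s,a)\le m_a+2\theta'm_a(\alpha-m_a)+b'.$$
The left inequality shows that the output is $(1-\kappa/2)\zeta$-stable.

Let $m=\sum_a\pi(a\mid s)m_a\le1-\zeta$. By concavity,
$$\sum_a\pi(a\mid s)m_a(\alpha-m_a)\le m(\alpha-m)\le\bar\alpha+(1-\zeta-m).$$
Since $2\theta'\le1$, it follows that
$$\sum_a\pi(a\mid s)\overline m(s,a)\le1-\zeta+2\theta'\bar\alpha+b'=1-(1-\kappa/2)\zeta.$$
So $\pi(\cdot\mid s)\in\mathcal M(s)$ throughout $K$.

**Step 3: Show that the accepted gain is nearly attained.**

Suppose the output $\widehat\pi$ comes from an accepted $\lambda$. On $K^-$ we have $v_\lambda>0$, so the fixed-point equation gives $\lambda+v_\lambda\le Tv_\lambda$. The same holds at any other state where $v_\lambda>0$. At the remaining states, $\lambda+v_\lambda\le1$. By (6), on all of $\mathcal S$,
$$\lambda+v_\lambda\le r_{\widehat\pi}+P_{\widehat\pi}v_\lambda+\mathbf 1_{\mathcal S\setminus K^-}.$$
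Average this inequality along a trajectory. The terms in $v_\lambda$ telescope and are bounded. Outside $K^-$ we have $W>R/4$, so (1) with $\eta=\zeta/2$ yields
$$\rho^{\widehat\pi}(s)\ge\lambda-\frac{8\beta}{\zeta R}\ge\lambda-8\xi\qquad\text{for all }s.$$

**Step 4: Show that a large gain is accepted.**

By Step 2, (7) and Lemma C.3, we have $Tg\ge g+\rho-34\xi$ wherever $g>0$. Put $\tilde g=\lfloor g\rfloor_{\mathbb G}$. The operator $T$ is $1$-Lipschitz in the supremum norm by Lemma C.1. Hence $T\tilde g\ge\tilde g+\rho-35\xi$ wherever $g>0$.

For every grid value $\lambda\le\rho-35\xi$, this gives $\tilde g\le F_\lambda\tilde g$, the inequality being trivial where $g=0$. By (4), $v_\lambda\ge\tilde g\ge D-\xi>0$ on $K^-$. Thus $\lambda$ is accepted.

If $\rho\ge35\xi$, the largest accepted value is at least $\rho-36\xi$. Step 3 then gives gain at least $\rho^\star_{\zeta,H}-45\xi$. If $\rho<35\xi$, then $\rho^\star_{\zeta,H}<\varepsilon$ and the reward requirement holds for every policy.

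**Step 5: Count the queries.**

Note that $R=\beta\widetilde H/\varepsilon$. For $s\in K$, write $x=x_{\widetilde H}(s)\ge\varepsilon$. The definitions give
$$w(s)\ge\frac{\xi}{\min\{1,x\}},\qquad b(s)\ge\frac\xi L\max\Big\{1,\frac{\zeta W(s)}\beta\Big\}=\frac{\xi\zeta\widetilde H}{Lx}.$$
Since $DL\le\widetilde H$, each model batch has size at most $C\Lambda\min\{x,x^2\}/(\zeta\varepsilon^2)$. The ceiling is absorbed because $x\ge\varepsilon$. Each drift batch has size $2\lceil128\Lambda\bar\alpha/(\kappa\zeta)^2\rceil$. Summing over $K\subseteq\mathcal K_R$ completes the proof. □

## C Concentration and the Convex Certificate

### C.1 A Monotone Confidence Bound

**Lemma C.1 (Paired estimator).** *On samples lying in an interval of length at most $1/(2\theta)$, the estimator (3) is nondecreasing in each sample and $1$-Lipschitz in the supremum norm. For i.i.d. samples in such an interval, with probability at least $1-2e^{-\Lambda}$,*
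$$\mathbb EY-2\theta\operatorname{Var}Y-b\le\mathrm{LB}_{\theta,b}(Y)\le\mathbb EY.$$

*Proof.* Let $\psi(u,u')=(u+u')/2-\theta(u-u')^2/2$. Its partial derivatives $1/2\mp\theta(u-u')$ are nonnegative and sum to one. This proves the first claim. It also shows that $\psi$ lies between its arguments.

Write $\sigma^2=\operatorname{Var}Y$ and $\psi=\psi(Y_1,Y_2)$. Then $\mathbb E\psi=\mathbb EY-\theta\sigma^2$, and
$$\operatorname{Var}\psi\le\mathbb E\max_{i=1,2}(Y_i-\mathbb EY)^2\le2\sigma^2.$$
Each of the variables $X=\pm\frac\theta2(\psi-\mathbb E\psi)$ satisfies $|X|\le1$. Therefore $\mathbb Ee^X\le1+\mathbb EX^2\le e^{\theta^2\sigma^2/2}$.

By Chernoff's bound, with the stated probability, the average of $n$ copies of $\psi$ is within $\theta\sigma^2+2\Lambda/(\theta n)$ of $\mathbb E\psi$. Finally, $2\Lambda/(\theta n)\le b/2$. □

### C.2 A Convex Function of Bias and Potential

On $[0,1]\times[\xi,1]$, define
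$$\Phi(y,w)=8+y+wy^2+5w\log w-10w.$$
The term $wy^2$ supplies curvature proportional to the variance penalty. The term $5w\log w$ makes the function jointly convex.

**Lemma C.2 (Curvature controls increments).** *We have $\Phi\le9$, $\Phi(y,1)\le0$, and $\Phi\ge1$ when $w\le1/2$. The derivatives satisfy*
$$1\le\Phi_y\le1+2w\le3,\qquad-5L\le\Phi_w\le-4.$$
*For a move from $(y,w)$ to $(y+\Delta y,w+\Delta w)$ within the domain, put $\Gamma=w(\Delta y)^2+(\Delta w)^2$. With derivatives evaluated at $(y,w)$,*
$$\Delta\Phi\ge\Phi_y\Delta y+\Phi_w\Delta w+\Gamma/3,\qquad w(\Delta\Phi)^2\le234\,\Gamma.\tag{8}$$

*Proof.* The value bounds follow from $-1/e\le w\log w\le0$. The derivatives are $\Phi_y=1+2wy$ and $\Phi_w=y^2-5+5\log w$, and $L\ge1+\log(1/\xi)$.

Because $y^2\le1$, the Hessian satisfies
$$\begin{pmatrix}2w&2y\\2y&5/w\end{pmatrix}\succeq\begin{pmatrix}w&0\\0&1/w\end{pmatrix}.$$
Along the segment, $w_t=w+t\Delta w$ lies in $[(1-t)w,1]$. Taylor's remainder is therefore at least
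$$\int_0^1(1-t)\big[(1-t)w(\Delta y)^2+(\Delta w)^2\big]\,dt\ge\Gamma/3.$$

For the last claim, let $m=\max\{1,\log(1/w)\}$, so that $wm^2\le1$. By convexity, every chord of $u\log u$ from $w$ to another point of $(0,1]$ has slope in $[\log w,1]$. Changing one coordinate at a time gives $|\Delta\Phi|\le3|\Delta y|+15m|\Delta w|$. Cauchy–Schwarz finishes the proof, since $3^2+15^2=234$. □

### C.3 The Comparator Has a Certificate

**Lemma C.3 (Variance-penalized subsolution).** *Let $\pi$ be $\zeta$-stable, with gain $\rho$ and reference span at most $H$. There is $g\in\mathcal V$ such that $g\ge D$ on $K^-$ and, whenever $g(s)>0$,*
$$\sum_a\pi(a\mid s)\Big[r(s,a)+P_{s,a}g-2\theta(s)\operatorname{Var}_{s,a}\big(U+g(S')\big)\Big]-b(s)\ge g(s)+\rho-34\xi.$$

*Proof.* **Step 1: Bound the bias.** Normalize $h$ so that $0\le h\le H$ on $\mathcal C$, and let $\tau$ be the hitting time of $\mathcal C$. Jensen's inequality gives $P_\pi\log W\le\log W-\zeta$ outside $\mathcal C$. Optional stopping then gives $\mathbb E_s\tau\le\log W(s)/\zeta$.

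The drift condition also gives $\mathbb E_s[W(S_n)\mathbf 1\{\tau>n\}]\le(1-\zeta)^nW(s)$. We may therefore sum the equation for $h$ up to $\tau\wedge n$ and let $n\to\infty$, obtaining
$$|h(s)|\le H+\log W(s)/\zeta.$$

Set $y=1/2+h/D$. Since $\log R\le2L$ and $H\ge1/\zeta$, we have $y\in[0,1]$ on $\mathcal K_R$. Outside $\mathcal K_R$,
$$y-1\le\frac{\log(W/R)}{\zeta D}\le w-1.$$
Let $\bar y$ be $y$ clipped to $[0,1]$, and let $\bar w=\min\{w,1\}$. The two cases show that everywhere
$$\bar y\ge y-(w-\bar w).\tag{9}$$

**Step 2: Define the certificate.** Put $g=D\max\{\Phi(\bar y,\bar w),0\}$. By Lemma C.2, $g\in\mathcal V$ and $g\ge D$ on $K^-$.

Fix $s$ with $g(s)>0$. Then $s\in K$, so neither coordinate is clipped at $s$. Below, $w,b,\theta$ and the derivatives of $\Phi$ are evaluated at $s$ unless another argument is shown. Draw one transition under $\pi$, and set $\Delta y=\bar y(S')-y(s)$ and $\Delta w=\bar w(S')-w(s)$. Then
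$$g(S')-g(s)\ge D\,\Delta\Phi,\qquad|g(S')-g(s)|\le D|\Delta\Phi|.$$

**Step 3: Bound the mean increment.** By (9) and $0\le\Phi_y\le-\Phi_w$,
$$\Phi_y\Delta y+\Phi_w\Delta w\ge\Phi_y\big(y(S')-y(s)\big)+\Phi_w\big(w(S')-w(s)\big).$$
The equation for $h$ gives
$$D\Phi_y\,\mathbb E[y(S')-y(s)]=\Phi_y(\rho-r_\pi(s))\ge\rho-r_\pi(s)-2w.$$
The inequality $P_\pi W-W\le\beta-\zeta W$ gives
$$D\Phi_w\,\mathbb E[w(S')-w(s)]\ge\frac{4\zeta DW(s)}R-\frac{5LD\beta}R=4b-34\xi.$$
Combining these bounds with the first part of (8),
$$r_\pi(s)+P_\pi g(s)-g(s)\ge\rho+4b-2w-34\xi+\frac D3\mathbb E\Gamma.\tag{10}$$

**Step 4: Bound the penalty.** For each action,
$$\operatorname{Var}_{s,a}\big(U+g(S')\big)\le\mathbb E_{s,a}\big(U+g(S')-g(s)\big)^2\le2+2D^2\,\mathbb E_{s,a}(\Delta\Phi)^2.$$
By the second part of (8), the variance penalty averaged over actions is at most
$$4\theta+\frac{936}{3000}D\,\mathbb E\Gamma\le w+\frac D3\mathbb E\Gamma.$$
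Subtract this quantity and $b$ from (10), and use $w\le b$. □

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3.1

For $j\ge1$, the drift ratio is $\frac16\cdot2+\frac56\cdot\frac12=\frac34$ under either action. The movement and core bounds are immediate. Playing $\vartheta_j$ at length $j$ keeps $\sigma=1$ forever.

Draw the bits independently and uniformly, and reveal $\vartheta_j$ whenever the algorithm queries length $j$. Given the algorithm's randomness and its finite transcript, infinitely many bits remain independent and fair. At each corresponding length, independently and with probability at least $1/2$, the output assigns mass at least $1/2$ to the wrong action at $(j,1)$.

Almost surely, such a length exists. The queue is irreducible and recurrent, so it visits that length infinitely often, and $\sigma$ eventually becomes zero. Bounded convergence gives gain zero, and Fubini's theorem gives the stated form. □

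### D.2 Testing Tool

**Lemma D.1 (Weighted direct sum).** *Consider finitely many tasks, each with $k\ge2$ arms. In task $i$, a hidden arm $\Theta_i$ has law $\mathsf Q_i'$ and all other arms have law $\mathsf Q_i$, where $\mathrm{KL}(\mathsf Q_i\|\mathsf Q_i')\le d_i$. The $\Theta_i$ are independent and uniform. Let $\omega_i=d_i^{-1}/\sum_jd_j^{-1}$.*

*Suppose an adaptive algorithm makes $N$ queries and outputs subprobability vectors $f_i$ with $\sum_i\omega_i\mathbb Ef_{i,\Theta_i}\ge7/12$. Then $\mathbb EN\ge\frac k{6912}\sum_id_i^{-1}$.*

*Proof.* Fix $i$, let $N_i$ count the queries to task $i$, and put $T_i=k/(288d_i)$. Abort the algorithm just before $N_i$ would exceed $T_i$. Let $X_a=f_{i,a}$ if it halts without aborting, and let $X_a=0$ otherwise.

Let $\mathbb P_a$ be the law given $\Theta_i=a$. Let $\mathbb P_0$ be the law when all arms of task $i$ have law $\mathsf Q_i$. Write $N_{i,a}$ for the number of pulls of arm $a$ in the truncated run. The chain rule for relative entropy and Pinsker's inequality give
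$$\mathbb E_aX_a\le\mathbb E_0X_a+\sqrt{d_i\,\mathbb E_0N_{i,a}/2}.$$
We have $\sum_aX_a\le1$ and $\sum_aN_{i,a}\le T_i$. Averaging over $a$ therefore yields
$$\mathbb EX_{\Theta_i}\le\frac1k+\sqrt{\frac{d_iT_i}{2k}}\le\frac{13}{24}.$$
By Markov's inequality, $\mathbb Ef_{i,\Theta_i}\le13/24+\mathbb EN_i/T_i$. Multiply by $\omega_i=T_i/\sum_jT_j$ and sum to obtain $\mathbb EN\ge\sum_jT_j/24$. □

### D.3 Performance-Learning Hard Family: Proof of Theorem 5.2

**Step 1: Construct the family.**

Choose distinct $s_+,s_-\in\mathcal C$. The reward is zero at $s_-$ and one elsewhere. Call the states in the sum of Theorem 5.2 *leaves*. We may assume there is at least one. Write $x_s=x_H(s)$, choose probabilities $\omega_s\propto\min\{x_s,x_s^2\}$ on the leaves, and set
$$q_s=\frac{\omega_sx_s}{2H},\qquad p_s=\frac12\min\{1,x_s^{-1}\},\qquad\Delta_s=\frac{64\varepsilon}{x_s}.$$
Then $q:=\sum_sq_s\le\zeta/2$, $\sum_sq_sW(s)\le\beta/2$, and $\Delta_s\le p_s/2$.

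Define a kernel $P^0$ as follows.

- From $s_+$, move to leaf $s$ with probability $q_s$, and otherwise stay.
- At leaf $s$, stay with probability $1-2\zeta$. Otherwise exit, to $s_-$ with conditional probability $p$ and to $s_+$ with conditional probability $1-p$. One hidden action has $p=p_s-\Delta_s$, and all others have $p=p_s$.
- The state $s_-$ is absorbing, and all remaining states move to $s_+$.

The hard kernel is $P=\gamma P^0+(1-\gamma)\delta_{s_+}$, where $\gamma=1-1/H\ge7/8$. It is $H$-mixing.

At a leaf, $(1-2\zeta)W+2\zeta\le(1-\zeta)W$ because $W\ge2$. At $s_+$, the expected next potential is at most $1+\beta/2\le\beta$. The potential never increases from a state outside $\mathcal C$. Thus all policies are $\zeta$-stable, and both $P^0$ and $P$ satisfy Assumption 2.1 with any fixed $\pi_{\rm stab}$.

**Step 2: Relate gain to hidden-action mass.**

Suppose a policy gives mass $f_s$ to the hidden action at leaf $s$, and put $\bar f=\sum_s\omega_sf_s$. Let $\ell=1-\gamma(1-2\zeta)\in[2\zeta,3\zeta]$. The stationary law $\mu$ satisfies
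$$\mu(s)=\frac{\gamma q_s}{\ell}\mu(s_+),\qquad\frac{\mu(s_-)}H=2\zeta\gamma\sum_s\mu(s)(p_s-\Delta_sf_s).$$
The gain $1-\mu(s_-)$ is therefore
$$\rho(\bar f)=\frac1{1+\eta(B-32\varepsilon\bar f)},\qquad B=H\sum_sq_sp_s\le\frac14,\qquad\eta=\frac{2\zeta\gamma^2}{\ell+\gamma q}\in\Big[\frac25,1\Big].\tag{11}$$
Hence $\rho\ge4/5$ and $\rho'=32\varepsilon\eta\rho^2\ge8\varepsilon$. The optimum is $\rho(1)$, so a successful output has $\bar f\ge7/8$.

**Step 3: Apply the testing bound.**

Draw the hidden actions independently and uniformly. Success with probability $2/3$ implies $\mathbb E\bar f\ge7/12$.

Only leaf rows depend on the hidden actions. The Bernoulli divergence satisfies $\mathrm{kl}(u,u')\le(u-u')^2/[u'(1-u')]$. By convexity, under either $P$ or $P^0$, the divergence from an ordinary row to the hidden row is at most
$$2\zeta\,\mathrm{kl}(p_s,p_s-\Delta_s)\le\frac{8\zeta\Delta_s^2}{p_s}=\frac{2^{16}\zeta\varepsilon^2}{\min\{x_s,x_s^2\}}=:d_s.$$
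Since $\omega_s\propto d_s^{-1}$, Lemma D.1 proves the theorem. □

### D.4 Stability-Learning Hard Family

Assume the conditions of Theorem 5.3 and $\bar\alpha\ge32\kappa\zeta$. Keep $\gamma=1-1/H$.

**Step 1: Construct the family.**

Let $\mathcal C=\{s_+,s_-\}$ and $t=\beta H/(256\varepsilon)\ge16$. Use $m=\lfloor c_Wt^\nu\rfloor-4\ge c_Wt^\nu/2$ leaves of potential $t$, and two states $z_+,z_-$ of potential $\alpha t$. This geometry obeys the growth bound. Again the reward is zero at $s_-$ and one elsewhere.

At each non-leaf state, restart at $s_+$ with probability $1/H$. Otherwise, $z_\pm$ moves to $s_\pm$ and $s_-$ stays. Also otherwise, $s_+$ moves to a uniform leaf with probability $q=128\varepsilon/H$ and stays with probability $1-q$. Since $qt=\beta/2$, the bound on reference rows holds.

Set
$$u=\frac{(1-\zeta)t-1}{\alpha t-1},\qquad u'=u+\frac{16\kappa\zeta t}{\alpha t-1}.$$
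Then $1-u'=(\bar\alpha-16\kappa\zeta)t/(\alpha t-1)\ge\bar\alpha/(2\alpha)\ge\zeta/2\ge1/H$. In particular, $0<u<u'\le\gamma$.

Each leaf has a known fallback action and $|\mathcal A|-1$ candidates.

- The hidden candidate moves to $z_+$ with probability $u$, and otherwise to $s_+$.
- Every other candidate moves to $z_+$ with probability $u'$, and otherwise to $s_+$.
- The fallback moves to $z_-$, $s_-$ and $s_+$ with probabilities $u$, $\gamma-u$ and $1-\gamma$.

The hidden candidate and the fallback have drift ratio exactly $1-\zeta$. The other candidates have ratio $1-\zeta+16\kappa\zeta$. The MDP is $H$-mixing and satisfies Assumption 2.1, with the fallback as $\pi_{\rm stab}$.

**Step 2: Relate success to hidden-action mass.**

A $(1-\kappa)\zeta$-stable policy gives the other candidates total mass at most $1/16$ at every leaf.

Playing the hidden candidates gives gain one. The stationary law of a successful output therefore has $\mu(s_-)\le\varepsilon$. The leaves and $z_\pm$ together have mass at most $2q\mu(s_+)$, so $\mu(s_+)\ge1/2$.

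Let $\bar o$ be the output's fallback mass, averaged over leaves. A fallback action leads to $s_-$ before $s_+$ with probability $\gamma-u+\gamma u\ge\gamma^2$. Balance at $s_-$ gives
$$\varepsilon\ge\mu(s_-)\ge H\gamma^4q\,\mu(s_+)\,\bar o\ge32\varepsilon\bar o,\tag{12}$$
where the middle inequality has one factor of $\gamma$ to spare. Thus $\bar o\le1/32$, and the average hidden-action mass is at least $7/8$.

**Step 3: Apply the testing bound.**

Since $(1-\zeta)t-1\ge t/2$,
$$\mathrm{kl}(u',u)\le\frac{(16\kappa\zeta t)^2}{((1-\zeta)t-1)\,\bar\alpha t}\le\frac{512\kappa^2\zeta^2}{\bar\alpha}.$$
Lemma D.1 with $k=|\mathcal A|-1$ gives $N^\star\ge c|\mathcal A|m\bar\alpha/(\kappa\zeta)^2$. This is the second term of (5), up to a constant depending on $\nu$.

### D.5 Combining the Bounds: Proof of Theorem 5.3

**Upper bound.** For $\varepsilon\le x\le\zeta H$, at most $c_W(\beta H/x)^\nu$ states have $x_H(s)\ge x$. Grouping the states dyadically gives
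$$\Psi(H,\varepsilon)\le C\log\Big(\frac{2\zeta H}\varepsilon\Big)\frac{|\mathcal A|c_W(\beta H)^\nu}{\zeta\varepsilon^2}\max_{\varepsilon\le x\le\zeta H}x^{-\nu}\min\{x,x^2\}.$$
The maximum is attained at $x=\zeta H$ for $\nu\le1$, at $x=1$ for $1\le\nu\le2$, and at $x=\varepsilon$ for $\nu\ge2$. Apply this with $\widetilde H$ in Theorem 5.1, and use $|\mathcal K_{\beta\widetilde H/\varepsilon}|\le c_W(\beta\widetilde H/\varepsilon)^\nu$.

**Lower bound.** In the same three cases, take $x=\zeta H$, $1$ and $256\varepsilon$, respectively. Put $t=\beta H/x$, and use two reference states together with $\lfloor c_Wt^\nu\rfloor-2$ states of potential $t$. Theorem 5.2 gives the first term of (5).

If $\bar\alpha\ge32\kappa\zeta$, Appendix D.4 gives the second term. Otherwise, $\bar\alpha\ge\zeta$ implies $\kappa>1/32$, so $\bar\alpha/(\kappa\zeta)^2<1024/\zeta$. The second term is then at most $1024$ times the first. In both cases the sum is a lower bound up to a constant depending on $\nu$. □

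## E Proofs of the Consequences

### E.1 Proof of Corollary 5.1

For $j\in\{1,2\}$, put $Z_j=\sum_sW(s)^{-j}$. Then
$$\Psi(H,\varepsilon)\le\frac{|\mathcal A|(\beta H)^jZ_j}{\zeta\varepsilon^2},\qquad|\mathcal K_R|\le Z_jR^j.$$
If $Z_j<\infty$, Theorem 5.1 gives the corresponding upper bound.

As $H\to\infty$, each fixed state with $W\ge2$ eventually enters the sum in Theorem 5.2 and contributes $H\min\{\zeta,\beta/W(s)\}$. If $Z_1=\infty$, the sum divided by $H$ therefore diverges. As $\varepsilon\to0$, the sum increases to $\sum_{W(s)\ge2}\min\{x_H(s),x_H(s)^2\}$, which is infinite if $Z_2=\infty$. □

### E.2 Proof of Corollary 5.2

Given a kernel $P$, let $P^\gamma=\gamma P+(1-\gamma)\delta_{s_0}$. This kernel is $H$-mixing. Under $\pi$, its stationary law is $(1-\gamma)\sum_t\gamma^tP_\pi^t(s_0,\cdot)$. The gain in $P^\gamma$ is thus the discounted value in $P$ from $s_0$, divided by $H$.

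For the upper bound, run Algorithm 1 with drift samples from $P$ and model samples from $P^\gamma$. Each model sample needs one query to $P$. Choose a comparator within $\xi$ of the best normalized value among policies that are $\zeta$-stable for $P$. Step 2 of Appendix B applies to $P$. The other steps apply to $P^\gamma$, because $P^\gamma W\le PW$.

For the lower bound, take $s_0=s_+$. In Appendix D.3, use $P^0$ as the discounted MDP. Its restarted kernel is exactly the one analyzed there. In Appendix D.4, remove the restart from the non-leaf rows and keep the leaf rows. The drift ratios at the leaves and the divergences are unchanged. Restarting this kernel costs one additional factor of $\gamma$ in the flow into $s_-$, which (12) allows.

At fixed value accuracy we have $\varepsilon\asymp1/H$. The exponent of $H$ is then $\max\{1,\nu\}+\max\{2,\nu\}=\max\{3,\nu+2,2\nu\}$. □

### E.3 Proof of Proposition 5.1

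We replace the long jump in Appendix D.3 by a ladder. For $j\ge1$, put
$$u_j=\frac{(1-\zeta)\alpha^j-1}{\alpha^{j+1}-1},\qquad\text{so that}\qquad\alpha^{-\chi}\Big(1-\frac{\alpha^{-j}}{1-\zeta}\Big)\le u_j\le\frac12.$$
For large $H$, let $J$ be the largest integer with $\prod_{j<J}u_j\ge10/H$. The factors in parentheses have a positive infinite product, so $\alpha^J=\Omega(H^{1/\chi})$.

Use states $s_\pm$, ladder states $z_1,\dots,z_{J-1}$ with $W(z_j)=\alpha^j$, and $m=\lfloor c_W\alpha^{J\nu}/2\rfloor$ leaves of potential $\alpha^J$. The growth bound holds because $2+\log_2t\le c_Wt^\nu/2$ for $t\ge1$.

Let $z_J$ stand for a uniformly chosen leaf. From $z_j$, $j<J$, move to $z_{j+1}$ with probability $u_j$, and otherwise to $s_+$. This row has drift ratio $1-\zeta$. From $s_+$, move to $z_1$ with probability $\gamma/(2H\prod_{j<J}u_j)\le1/20$, and otherwise stay. Use the rewards of Appendix D.3, and its rows at the leaves and at $s_-$ with $x_s=1$ and $\omega_s=1/m$. The resulting MDP is $H$-mixing, all its policies are $\zeta$-stable, and the movement bound holds everywhere.

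The stationary flow into each leaf is again $\gamma q_s\mu(s_+)$, with $q_s=1/(2Hm)$. The ladder has mass $a\mu(s_+)$ for some $a\le1/10$ that does not depend on the policy. Thus (11) holds with
$$\eta=\frac{2\zeta\gamma^2}{(1+a)\ell+\gamma q}\in\Big[\frac25,1\Big].$$
The rest of Appendix D.3 is unchanged. It gives $N^\star\ge c|\mathcal A|m/(\zeta\varepsilon^2)=\Omega(H^{\nu/\chi})$. □
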